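\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{\rho_{\rm ball}}
\newcommand{\rd}{\rho_{\rm disc}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{$\hfill\blacksquare$\par\medskip}

\begin{document}
\title{Attainable doses and the particle range in kinetic treatment planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which doses can be produced by signed, square integrable beams in the Boltzmann continuous slowing-down model, and how the answer depends on the particle range. The body is a convex domain in $\R^3$, the cross sections are bounded and independent of energy, and the stopping power is $\epsilon^{1-p}$, $1\le p<2$, times a positive Lipschitz function of the energy $\epsilon$. There are two thresholds, and neither depends on the scattering. The attainable doses are dense in $L^2$ if and only if the range is at least the radius of the largest inscribed ball. They form exactly the space $H^{1/2}$ if and only if the range exceeds the radius of the largest inscribed flat disc. Strictly between the thresholds they contain $H^{1/p}$ (for $p=1$ we need piecewise Lipschitz cross sections), and this exponent is sharp. We also treat beams that enter through an arbitrary open part of the boundary.
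\end{abstract}

\section{Introduction}

Protons and electrons are useful in radiotherapy because they come to rest inside the patient. How far they travel is limited by the largest energy that the accelerator supplies. A planning system then looks for a beam whose dose is close to a prescription. Before optimizing, one would like to know which doses can be produced at all, and what is gained by raising the energy.

We work with the Boltzmann continuous slowing-down equation \cite{Lar}, with coefficients of the form considered by Frank, Herty and Sandjo \cite{FHS}. Let $Z\subset\R^3$ be bounded, open and convex, with smooth boundary and outer normal $n$. The flux $\psi(x,\epsilon,\Omega)$ of particles with energy $\epsilon\in(0,\epsilon_{\max})$ and direction $\Omega\in S^2$ solves
\begin{equation}\label{bcsd}
\begin{gathered}
-\partial_\epsilon\big(S(\epsilon)\psi\big)+\Omega\cdot\nabla_x\psi+\sigma_t(x)\psi
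=K\psi:=\int_{S^2}\sigma_s(x,\Omega\cdot\Omega')\psi(x,\epsilon,\Omega')\,d\Omega',\\
\psi=0\ \mbox{ for }\epsilon=\epsilon_{\max},\qquad \psi=q\ \mbox{ for }x\in\partial Z,\ \Omega\cdot n(x)<0 .
\end{gathered}
\end{equation}
Here $S$ is the stopping power and the beam $q$ is the control. It deposits the dose
\begin{equation}\label{dose}
D(q)(x)=\int_0^{\epsilon_{\max}}\int_{S^2}S(\epsilon)\psi(x,\epsilon,\Omega)\,d\Omega\, d\epsilon .
\end{equation}
Given a prescription $\bar D$, a weight $\alpha_1$ lying between two positive constants, and $\alpha>0$, a typical planning problem is to minimize
\begin{equation}\label{J}
J_\alpha(q)=\frac12\int_Z\alpha_1(x)\big(D(q)-\bar D\big)^2dx+\frac\alpha2\|q\|^2 .
\end{equation}

In \cite{FHS} a related problem with distributed sources is analysed by means of the substitution
$$
t=r(\epsilon)=\int_0^\epsilon\frac{d\epsilon'}{S(\epsilon')},\qquad R=r(\epsilon_{\max}).
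$$
There, the number $R$ only serves as the length of the new interval. Physically it is the range of the fastest particles. We show that it governs the set of attainable doses, which changes its character twice as $R$ grows: at the radius of the largest ball in $\bar Z$, and at the radius of the largest flat disc in $\bar Z$. For an ellipsoid these are the shortest and the middle semi-axis.

The literature on Boltzmann treatment planning is mostly concerned with well-posedness, existence of optimal plans and optimality conditions \cite{FHSch,FHS,TKFH,KPP}. For a time-dependent Boltzmann system, Tervo and Kokkonen \cite[Section 8]{TK} raise the general problem of describing the doses that can be produced. We know of no such description in the presence of scattering, and of no study of its dependence on the range. Without scattering there are classical inversion formulas for rotating photon beams \cite{BRL}, and for the spread-out Bragg peak along a single ray \cite{BS}. The latter is an Abel inversion, and we use it as a building block.

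In the variable $t$, equation (\ref{bcsd}) is a time-dependent transport equation. Exact control of its whole state is due to Klibanov and Yamamoto \cite{KY}, see also \cite{Aco}. Lipschitz stability for the inverse source problem, with sources that may depend on direction, is due to Machida and Yamamoto \cite{MY}. These results use the entire boundary and a time that allows particles to cross the body. Both of our thresholds are at most half the diameter. For the stationary equation, Bal and Jollivet \cite{BJ21} control solutions on subdomains, and isotropic sources are recovered for generic coefficients in \cite{SU,Hub}. We need neither generic nor small coefficients.

Several ideas are borrowed. The disc condition is a finite-range version of the completeness conditions of tomography \cite{Orl,Tuy}. Estimating the collision expansion term by term is standard in inverse transport, see \cite{BJ10}. We also use velocity averaging \cite{GLPS} and the compactness--uniqueness method of control theory \cite{BLR}. The main work lies in two statements on the scattered particles: a pointwise bound of Volterra type (Lemma~\ref{lem:kernel}), and a gain of up to one derivative in their dose (Proposition~\ref{prop:reg}).

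\section{Main result}

The beam enters through a window $\Lambda$, a non-empty open subset of $\partial Z$. We put
$$
\Gamma_\Lambda=\{(y,\Omega)\in\Lambda\times S^2:\ \Omega\cdot n(y)<0\},\qquad d\nu=|\Omega\cdot n(y)|\,dy\,d\Omega ,
$$
and define the space of beams and the set of attainable doses by
$$
\Q=L^2\big(\Gamma_\Lambda\times(0,\epsilon_{\max}),\,S\,d\nu\,d\epsilon\big),\qquad \D=\{D(q):q\in\Q\}.
$$
Beams vanish outside the window and may change sign. Thus $\D$ is the set of differences between the doses of two non-negative beams. We use the following assumptions.
\begin{enumerate}
\item[{\bf A1}] $\sigma_t\in L^\infty(Z)$ and $\sigma_s\in L^\infty(Z\times[-1,1])$ are non-negative.
\item[{\bf A2}] $S(\epsilon)=\epsilon^{1-p}S_0(\epsilon)$, where $1\le p<2$ and $S_0$ is positive and Lipschitz on $[0,\epsilon_{\max}]$.
\item[{\bf A3}] Up to a null set, $Z$ is a finite disjoint union of convex cells, on each of which $\sigma_t$ is Lipschitz in $x$ and $\sigma_s$ is Lipschitz in both variables.
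\end{enumerate}

\begin{rem}
For $p=1$ the stopping power is positive and continuous, as in \cite{FHS}. The Bragg--Kleeman rule for protons corresponds to $p\approx1.77$. Assumption (A3) allows jumps between the voxels of a CT scan. It is used only for $p=1$, and only where stated.
\end{rem}

A disc is always a flat two-dimensional disc in $\R^3$, of any orientation. Let $\rb\le\rd$ be the largest radii of a ball and of a disc contained in $\bar Z$.

\begin{thm}\label{main}
Assume (A1), (A2) and $\Lambda=\partial Z$. Then $\D\subset H^{1/2}(Z)$, and:
\begin{enumerate}
\item[(1)] $\D$ is dense in $L^2(Z)$ if and only if $R\ge\rb$.
\item[(2)] If $R>\rb$, and if $p>1$ or (A3) holds, then $H^{1/p}(Z)\subset\D$.
\item[(3)] If $R<\rd$, then $\D$ contains no space $H^c(Z)$ with $c<1/p$.
\item[(4)] $\D=H^{1/2}(Z)$ if and only if $R>\rd$.
\end{enumerate}
\end{thm}

For a general window we prescribe the dose on a planning region $W$. We write $\D|_W$ for the set of restrictions.

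\begin{thm}\label{window}
Assume (A1), (A2). Let $\Lambda$ be any window and $W$ a Lipschitz domain with $\bar W\subset Z$.
\begin{enumerate}
\item[(1)] The closure of $\D$ in $L^2(Z)$ consists of all functions that vanish outside $Z_\Lambda=\{x\in Z:\operatorname{dist}(x,\Lambda)<R\}$.
\item[(2)] If every open ball of radius $R$ centred in $\bar W$ meets $\Lambda$, and if $p>1$ or (A3) holds, then $H^{1/p}(W)\subset\D|_W$.
\item[(3)] If some closed disc of radius $R$ centred in $W$ misses $\bar\Lambda$, then $\D|_W$ contains no space $H^c(W)$ with $c<1/p$.
\item[(4)] If every open disc of radius $R$ centred in $\bar W$ meets $\Lambda$, then $\D|_W=H^{1/2}(W)$.
\end{enumerate}
\end{thm}

We draw two consequences. The first concerns non-negative beams.

\begin{cor}\label{cor:pos}
Under the hypotheses of Theorem~\ref{main}(2) there is a beam $q_0\ge0$ in $\Q$ such that, for every $d$ in the unit ball of $H^3(Z)$, the function $D(q_0)+d$ is the dose of a non-negative beam in $\Q$.
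\end{cor}

The second shows how the disc threshold affects the price of a sharp tumour edge. We write $\asymp$ for two-sided bounds up to constants.

\begin{cor}\label{cor:cost}
Assume (A1), (A2) and $\Lambda=\partial Z$. Let $\bar D=\one_{Z_T}$, where $Z_T\neq\emptyset$ is a smooth domain with closure in $Z$. Let $V(\alpha)$ be the minimum of (\ref{J}) over all signed beams $q\in\Q$. Then, as $\alpha\to0$:
\begin{enumerate}
\item[(1)] If $R>\rd$, then $V(\alpha)\asymp\alpha\log(1/\alpha)$.
\item[(2)] Under the hypotheses of Theorem~\ref{main}(2), $V(\alpha)\le C\alpha^{p/2}$. If, in addition, $Z$ contains a closed disc of radius $R$ that is tangent to $\partial Z_T$ at its centre, then $V(\alpha)\asymp\alpha^{p/2}$.
\end{enumerate}
\end{cor}

\section{Weak solutions and approximate attainability}

From now on (A1) and (A2) hold, $\beta=1/p\in(1/2,1]$, and the cross sections are extended by zero to $\R^3$. As in \cite{FHS} we pass to $t=r(\epsilon)$ and $u=S\psi$. We put $g=Sq$ and $s(t)=S(r^{-1}(t))$. The map $q\mapsto g$ is an isometry of $\Q$ onto
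$$
G=L^2(\Gamma_\Lambda\times(0,R),\,d\nu\,dt).
$$
Elements of $G$ are extended by zero to all $t\in\R$. Equations (\ref{bcsd}) and (\ref{dose}) become
$$
-\partial_tu=Tu,\qquad D=\int_0^Rs(t)\int_{S^2}u\,d\Omega\,dt,
$$
where $T=T_0+K$ and $T_0=-\Omega\cdot\nabla_x-\sigma_t$. Both operators are bounded perturbations of free transport, so they generate groups on $L^2(\R^3\times S^2)$.

By convexity, $(y,\Omega,l)\mapsto(y+l\Omega,\Omega)$ is injective on $\Gamma_\Lambda\times\R$. It is a diffeomorphism onto an open subset of $\R^3\times S^2$ and carries $d\nu\,dl$ to $dx\,d\Omega$. We denote the image of $\Gamma_\Lambda\times(0,R')$ by $\A_{R'}$. These coordinates let us regard the beam as an initial state located outside the body.

\begin{defn}
For $g\in G$ let $(\iota g)(y+l\Omega,\Omega)=g(y,\Omega,R+l)$, and $\iota g=0$ on all other lines. The weak solution with inflow $g$ is the restriction to $Z$ of $u(t)=e^{(R-t)T}\iota g$.
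\end{defn}

We split $u=u_0+u_1$, where $u_0(t)=e^{(R-t)T_0}\iota g$ is the uncollided flux. With $a(z,\Omega,l)=\exp(-\int_0^l\sigma_t(z+l'\Omega)\,dl')$ we have
\begin{gather}
u_0(y+l\Omega,t,\Omega)=a(y,\Omega,l)\,g(y,\Omega,t+l),\label{u0}\\
u_1(t)=\int_t^Re^{(t'-t)T}Ku_0(t')\,dt'=\int_t^Re^{(t'-t)T_0}Ku(t')\,dt'.\label{u1}
\end{gather}
Hence $u$ vanishes in $Z$ for $t\ge R$. The half-line behind an inflow point misses $Z$, so $u=u_0$ there and the inflow is indeed $g$.

We define bounded operators $\E,\E_0,\E_1:G\to L^2(Z)$ by
$$
\E_jg=\int_{S^2}u_j(\cdot,0,\Omega)\,d\Omega,\qquad \E=\E_0+\E_1 .
$$
Thus $\E g$ is the density of stopped particles. For $k\in L^1(0,R)$ and $g\in G$ let
$$
(\C_kg)(y,\Omega,l)=\int_0^Rk(t)\,g(y,\Omega,l+t)\,dt,\qquad 0<l<R .
$$
By (\ref{u0}) and (\ref{u1}), for $0\le t\le R$ the flux $u_j(t)$ agrees in $Z$ with the flux $u_j(0)$ of the shifted beam $g(\cdot,\cdot,\cdot+t)|_{(0,R)}$. Therefore
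\begin{equation}\label{shift}
\int_0^Rk(t)\int_{S^2}u_j\,d\Omega\,dt=\E_j\C_kg\quad\mbox{in }Z,\qquad D(q)=\E\C_sg .
\end{equation}
Note that $\C_k\C_{\tilde k}=\C_{k*\tilde k}$. We put $k_b(t)=t^{b-1}/\Gamma(b)$ and $I^b=\C_{k_b}$. Then $I^bI^{b'}=I^{b+b'}$. For $0<b\le1$ the range of $I^b$ contains that of $I^1$, so it is dense in $G$.

\begin{lem}\label{lem:abel}
There is an isomorphism $M$ of $G$ with $\C_s=I^\beta M$. In particular, $\D=\E I^\beta G$.
\end{lem}
\pf We have $r(\epsilon)=\epsilon^pr_0(\epsilon)$, where $r_0(\epsilon)=\int_0^1\theta^{p-1}S_0(\theta\epsilon)^{-1}d\theta$ is positive and Lipschitz. Hence $s(t)=t^{\beta-1}\omega(t)$ with $\omega=(r_0^{1-\beta}S_0)\circ r^{-1}$. Since $r^{-1}$ is absolutely continuous, $\omega\in W^{1,1}(0,R)$, and $\omega(0)>0$. Put $h=s$ if $\beta=1$, and otherwise
$$
h(t)=(k_{1-\beta}*s)(t)=\frac1{\Gamma(1-\beta)}\int_0^1(1-\theta)^{-\beta}\theta^{\beta-1}\omega(\theta t)\,d\theta .
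$$
In both cases $h\in W^{1,1}(0,R)$, $h(0)>0$ and $k_1*s=k_\beta*h$. Differentiation gives $s=h(0)k_\beta+k_\beta*h'$, so we may take $M=h(0)+\C_{h'}$. In the equivalent norm $\|e^{\gamma l}g\|_G$ the operator $\C_{h'}$ has norm at most $\int_0^R e^{-\gamma t}|h'|\,dt$. This is less than $h(0)$ for large $\gamma$, so $M$ is invertible. \epf

Next we study $\E^*$. Let $f\in L^2(Z)$ be extended by zero, and fix Borel representatives of $f$ and of the cross sections. The collision expansion of $e^{tT^*}f$ is $\sum_{m\ge0}w_m(t)$, where $w_0(t,z,\Omega)=a(z,\Omega,t)f(z+t\Omega)$ and
$$
w_{m+1}(t,z,\Omega)=\int_0^t\!\int_{S^2}a(z,\Omega,l)\,\sigma_s(z+l\Omega,\Omega\cdot\Omega')\,w_m(t-l,z+l\Omega,\Omega')\,d\Omega'dl .
$$
We have $\E^*f=\iota^*e^{RT^*}f$. For $(y,\Omega)\in\Gamma_\Lambda$ and $0<t<R$ the recursion gives $w_m(R,y-(R-t)\Omega,\Omega)=w_m(t,y,\Omega)$, because the cross sections vanish behind $y$. Thus, almost everywhere,
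\begin{equation}\label{adj}
\E_0^*f(y,\Omega,t)=a(y,\Omega,t)f(y+t\Omega),\qquad \E_1^*f(y,\Omega,t)=\sum_{m\ge1}w_m(t,y,\Omega).
\end{equation}

\begin{lem}\label{lem:kernel}
For all $z\in\R^3$, $\Omega\in S^2$ and $0<t\le R$, with $x=z+t\Omega$,
$$
\sum_{m\ge1}|w_m(t,z,\Omega)|\le C\int_{B(z,t)}\frac{|f(x')|}{|x-x'|^2}\,dx' .
$$
The constant depends only on $R$ and $\|\sigma_s\|_\infty$.
\end{lem}
\pf It suffices to treat $f\ge0$. This also proves absolute convergence of all integrals wherever the right-hand side is finite.

The spheres $x'=x+\varrho(\Omega'-\Omega)$, $0<\varrho<t$, touch each other at $x$ and otherwise cover $B(z,t)$ exactly once. The volume element is
$$
dx'=\varrho^2(1-\Omega\cdot\Omega')\,d\varrho\,d\Omega'=\tfrac12|x-x'|^2d\varrho\,d\Omega' .
$$
Let $\Phi(x)=2|x|^{-2}\one_{\{|x|\le2R\}}$. Putting $\varrho=t-l$, we find for every $F\ge0$
$$
\int_0^t\!\int_{S^2}F\big(z+l\Omega+(t-l)\Omega'\big)\,d\Omega'dl=\int_{B(z,t)}\frac{2F(x')}{|x-x'|^2}\,dx'\le(\Phi*F)(x).
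$$
By induction, $w_m(t,z,\Omega)\le\|\sigma_s\|_\infty^m(\Phi^{*m}*f)(z+t\Omega)$.

Splitting the convolutions at $|x'|=|x|/2$ shows that $\Phi^{*2}$ and $\Phi^{*3}$ are bounded by $C|x|^{-2}$. Since $\Phi\in L^{4/3}$, Young's inequality gives $\Phi^{*2}\in L^2$ and $\Phi^{*4}\in L^\infty$. So $w_4\le C\|f\|_{L^1}$, and the recursion yields
$$
w_{4+m}(t,z,\Omega)\le C\|f\|_{L^1}(4\pi\|\sigma_s\|_\infty t)^m/m! .
$$
Finally, $w_m(t,z,\Omega)$ only involves values of $f$ in $\bar B(z,t)$, so we may assume that $f$ vanishes elsewhere. Then $\|f\|_{L^1}\le4R^2\int f(x')|x-x'|^{-2}dx'$, and summation gives the claim. \epf

\begin{prop}\label{prop:uniq}
The operator $\E_1:G\to L^2(Z)$ is compact. For $f\in L^2(Z)$ we have $\E^*f=0$ if and only if $f=0$ a.e.\ in $Z_\Lambda$.
\end{prop}
\pf By Lemma~\ref{lem:kernel}, $0\le\E_1^*f(y,\Omega,t)\le C(\Phi*f)(y+t\Omega)$ for $f\ge0$. The right-hand side defines a compact operator $L^2(Z)\to G$, since convolution with $\Phi\in L^1$ is compact from $L^2(Z)$ to $L^2(\R^3)$. By the Dodds--Fremlin theorem \cite{DF}, a positive operator between $L^2$ spaces that is dominated by a compact one is compact. This proves the first assertion.

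If $f=0$ in $Z_\Lambda$, then $\E^*f=0$ by (\ref{adj}) and Lemma~\ref{lem:kernel}. Conversely, let $\E^*f=0$. Every point of $Z$ is reached from $y\in\Lambda$ along an inward direction, and $a\ge e^{-R\|\sigma_t\|_\infty}$. Hence, for almost every $y\in\Lambda$,
$$
|f(x)|\le C\int_{|x'-y|<|x-y|}\frac{|f(x')|}{|x-x'|^2}\,dx'\quad\mbox{for a.e.\ }x\in B(y,R).
$$
Fix such a $y$. Suppose that $f=0$ in $B(y,t_1)$, which is trivial for $t_1=0$, and let $\Sigma=B(y,t_2)\setminus B(y,t_1)$ with $t_1<t_2\le R$. Since $\int_\Sigma|x-x'|^{-2}dx\le C|\Sigma|^{1/3}$ for every $x'$, integration over $\Sigma$ gives
$$
\|f\|_{L^1(\Sigma)}\le C|\Sigma|^{1/3}\|f\|_{L^1(\Sigma)} .
$$
So $f=0$ in $\Sigma$ if $|\Sigma|$ is below a fixed constant. After finitely many steps, $f=0$ in $B(y,R)$. The admissible points $y$ are dense in $\Lambda$, so countably many of these balls cover $Z_\Lambda$. \epf

\section{Regularity of the dose}

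Velocity averaging gives half a derivative. We show that the dose of the scattered particles is smoother than that. Let $(\tau,\xi)$ be the Fourier variables of $(t,x)$. For $\gamma\ge1$ let $M_\gamma=(\gamma-\partial_t+\Omega\cdot\nabla_x)^{-1}$, which acts on $L^2(\R^4\times S^2)$ as the multiplier
$$
m_\gamma(\tau,\xi,\Omega)=\big(\gamma+i(\Omega\cdot\xi-\tau)\big)^{-1}.
$$
Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. We define Hilbert spaces $X^{\kappa,\eta}$ by
$$
\|v\|^2_{X^{\kappa,\eta}}=\sum_{j\ge0}\int_{\R^4}(1+j)^{2\kappa}(1+j+|\xi|)^{2\eta}\,\|\Pi_j\hat v(\tau,\xi,\cdot)\|^2_{L^2(S^2)}\,d\tau\, d\xi .
$$
In particular, $X^{\kappa,0}=L^2(\R^4;H^\kappa(S^2))$.

We use the following result of Strichartz \cite{Str}. For $0\le\kappa<1/2$, the indicator function of a convex set in $\R^d$ is a multiplier of $H^\kappa(\R^d)$, with a bound depending only on $\kappa$ and $d$. Stereographic projection maps spherical caps to discs, half-planes or complements of discs. Using two charts, we see that the indicators of caps are uniformly bounded multipliers of $H^\kappa(S^2)$.

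\begin{lem}\label{lem:mult}
The following bounds hold with constants independent of $\gamma\ge1$.
\begin{enumerate}
\item[(1)] $\|m_\gamma(\tau,\xi,\cdot)\|_{L^2(S^2)}\le C(1+|\tau|+|\xi|)^{-1/2}$.
\item[(2)] If $\kappa\in[0,1]\setminus\{1/2\}$, $|\xi|\ge1$ and $|\tau|\le|\xi|/2$, then
$$
\Big|\int_{S^2}m_\gamma h\,d\Omega\Big|\le C|\xi|^{-\min(1,\kappa+1/2)}\|h\|_{H^\kappa(S^2)} .
$$
\item[(3)] $M_\gamma$ has norm at most $C/\gamma$ on $X^{\kappa,0}$ for $0\le\kappa<1/2$, and on $X^{1/3,1/4}$.
\end{enumerate}
\end{lem}
\pf Write $\xi=Ne$ with $|e|=1$, and $\mu=\Omega\cdot e$. Then $m_\gamma=\varphi(\mu)$, where $\varphi(\mu)=(\gamma+i(N\mu-\tau))^{-1}$.

(1) If $|\tau|\ge2N$, then $|\varphi|\le C/(1+|\tau|)$. Otherwise we use $\int_{-1}^1|\varphi|^2d\mu\le\min(2,\pi/N)$.

(2) Let $\mu_0=\tau/N\in[-1/2,1/2]$. Where $|\mu|>3/4$ we have $|\varphi|\le4/N$. It remains to bound $\int_{-3/4}^{3/4}\varphi h^\sharp d\mu$, where $h^\sharp(\mu)$ is the integral of $h$ over the azimuth. The map $h\mapsto h^\sharp$ is bounded from $H^\kappa(S^2)$ to $H^\kappa(-3/4,3/4)$ for $\kappa=0,1$, hence for all $\kappa\in[0,1]$.

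If $\kappa<1/2$, then $h^\sharp\in L^{2/(1-2\kappa)}$ by Sobolev embedding. The norm of $\varphi$ in the dual space $L^{2/(1+2\kappa)}$ is at most $CN^{-\kappa-1/2}$. If $\kappa>1/2$, then $h^\sharp$ is H\"older continuous. As $|\varphi|\le(N|\mu-\mu_0|)^{-1}$, the difference $h^\sharp-h^\sharp(\mu_0)$ contributes at most $CN^{-1}\|h\|_{H^\kappa}$. So does the constant $h^\sharp(\mu_0)$, because
$$
\int_{-3/4}^{3/4}\varphi\,d\mu=\frac1{iN}\log\frac{\gamma+iN(3/4-\mu_0)}{\gamma-iN(3/4+\mu_0)}
$$
and the quotient has modulus between $1/5$ and $5$.

(3) We have $m_\gamma=\varphi(-1)+\int_{-1}^1\varphi'(\mu)\one_{\{\Omega\cdot e>\mu\}}d\mu$, with $|\varphi|\le1/\gamma$ and $\int|\varphi'|\,d\mu\le\pi/\gamma$. The bound for caps gives the claim for $X^{\kappa,0}$. The norm of $X^{0,1}$ is equivalent to $\|\nabla_\Omega\hat v\|_{L^2}+\|(1+|\xi|)\hat v\|_{L^2}$, and $|\nabla_\Omega m_\gamma|\le|\xi|/\gamma^2$. So the bound $C/\gamma$ also holds on $X^{0,1}$. Interpolation of the weights between $X^{4/9,0}$ and $X^{0,1}$, with parameter $1/4$, gives $X^{1/3,1/4}$. \epf

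We also note that a decreasing function $k$ on $(0,R)$ with $0\le k\le k_b$, extended by zero, satisfies
\begin{equation}\label{khat}
|\hat k(\tau)|\le C(1+|\tau|)^{-b},\qquad 0<b\le1 .
\end{equation}
To see this, split the integral at $t=1/|\tau|$ and integrate by parts in the second piece.

\begin{prop}\label{prop:reg}
Let $1/2<b\le1$. Then $\E I^b:G\to H^{1/2}(Z)$ is bounded. The operator $\E_1I^b:G\to H^c(Z)$ is compact for $1/2\le c\le b$, provided that $c<1$ or (A3) holds.
\end{prop}
\pf {\it Step 1: averaging.} Let $\chi\in C_c^\infty(\R)$ and $v=\chi(t)u$. Then $v$ is supported in a bounded set independent of $g$. Moreover $v=M_1H$, where $H=(\chi-\chi')u+(K-\sigma_t)v$ satisfies $\|H\|_{L^2}\le C\|g\|$. The norm of $\Pi_j:L^1(S^2)\to L^2(S^2)$ is $\sqrt{(2j+1)/4\pi}$. Lemma~\ref{lem:mult}(1) and the Cauchy--Schwarz inequality in $\Omega$ give
\begin{equation}\label{avg}
\|\Pi_jv\|_{H^{1/2}(\R^4;L^2(S^2))}\le C(1+j)^{1/2}\|g\| .
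\end{equation}
Take $j=0$ and $\chi=1$ on $[0,R]$. Since $k_b\in L^2(0,R)$, the first assertion follows from (\ref{shift}).

{\it Step 2: the collision source.} Let $X=X^{c-1/2,0}$ if $c<1$, and $X=X^{1/3,1/4}$ if $c=1$. We claim that $g\mapsto Kv$ is compact from $G$ to $X$. By the Funk--Hecke formula,
$$
Kv=\sum_{j\ge0}\lambda_j(x)\Pi_jv,\qquad \lambda_j(x)=2\pi\int_{-1}^1\sigma_s(x,\mu)P_j(\mu)\,d\mu ,
$$
where $P_j$ are the Legendre polynomials. The terms are orthogonal in $X$. From $\|P_j\|^2_{L^2}=2/(2j+1)$ we get $|\lambda_j|\le C(1+j)^{-1/2}$.

Let $c<1$. Each term depends compactly on $g$, by (\ref{avg}) and Rellich's theorem. The terms with $j\ge j_0$ have total norm at most $C(1+j_0)^{c-1}\|g\|$ in $X$. This proves the claim.

Let $c=1$, so that (A3) holds. Integration by parts with $(2j+1)P_j=(P_{j+1}-P_{j-1})'$ gives $|\lambda_j|\le C(1+j)^{-3/2}$. On each cell, $\lambda_j$ has Lipschitz constant at most $C(1+j)^{-1/2}$. We extend it from the cell to $\R^3$ with the same two bounds, interpolate between $L^2$ and $H^1$, and multiply by the indicator of the cell. This shows that $\lambda_j$ is a multiplier of $H^{1/4}(\R^3)$ of norm at most $C(1+j)^{-5/4}$. In the same way, $\sigma_t$ is a multiplier of $H^{1/4}(\R^3)$. Interpolating (\ref{avg}) with the $L^2$ bound gives $\|\Pi_jv\|_{H^{1/4}}\le C(1+j)^{1/4}\|g\|$. Therefore
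$$
\|\lambda_j\Pi_jv\|_X\le C(1+j)^{\frac13}\big((1+j)^{\frac14-\frac32}+(1+j)^{\frac14-\frac54}\big)\|g\|\le C(1+j)^{-\frac23}\|g\| .
$$
These bounds are square summable, and each term is again compact by (\ref{avg}). This proves the claim for $c=1$.

{\it Step 3: attenuation.} In both cases multiplication by $\sigma_t$ is bounded on $X$, since it commutes with the $\Pi_j$. By Lemma~\ref{lem:mult}(3) we can fix $\gamma$ so that $\sigma_tM_\gamma$ has norm at most $1/2$ on $X$ and on $L^2$. Choose $\chi$ with $\chi(t)=e^{\gamma t}$ on $[0,R]$, and put
$$
H_1=(\mathrm{Id}+\sigma_tM_\gamma)^{-1}Kv,\qquad v_1=M_\gamma H_1 .
$$
The map $g\mapsto H_1$ is compact from $G$ to $X$. The function $v_1$ is the unique $L^2$ solution of $(\gamma-\partial_t-T_0)v_1=Kv$, so
$$
v_1(t)=\int_t^\infty e^{(t'-t)(T_0-\gamma)}Kv(t')\,dt' .
$$
As $Kv=0$ for $t\ge R$, formula (\ref{u1}) shows that $v_1=e^{\gamma t}u_1$ on $[0,R]$.

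{\it Step 4: the scattered dose.} Let $k=e^{-\gamma t}k_b\one_{(0,R)}$. By (\ref{shift}), $\E_1I^bg$ is the restriction to $Z$ of $D_1=\int\!\int kv_1\,d\Omega\,dt$. By (\ref{khat}),
$$
|\hat D_1(\xi)|\le C\int_\R(1+|\tau|)^{-b}\Big|\int_{S^2}m_\gamma\hat H_1\,d\Omega\Big|\,d\tau .
$$
We have $X\subset X^{\kappa,0}$, with $\kappa=c-1/2$ if $c<1$ and $\kappa=7/12$ if $c=1$. Let $|\xi|\ge1$. We apply Lemma~\ref{lem:mult}(2) for $|\tau|\le|\xi|/2$ and Lemma~\ref{lem:mult}(1) for the other $\tau$. Since $b>1/2$, the Cauchy--Schwarz inequality in $\tau$ gives
$$
|\hat D_1(\xi)|\le C\big(|\xi|^{-c}+|\xi|^{-1/2}|\xi|^{1/2-b}\big)\Big(\int_\R\|\hat H_1(\tau,\xi,\cdot)\|^2_{H^\kappa(S^2)}d\tau\Big)^{1/2}.
$$
For $|\xi|\le1$ the same bound holds with the first bracket replaced by $1$. Hence $\|D_1\|_{H^c}\le C\|H_1\|_X$, and compactness follows from Step 3. \epf

\section{Exact attainability}

We first solve the problem for the uncollided particles. For a function $U$ on $\R^3\times S^2$ let
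$$
\|U\|_b^2=\int_{S^2}\int_{\R^3}\big(1+|\Omega\cdot\xi|^2\big)^b|\hat U(\xi,\Omega)|^2d\xi\,d\Omega .
$$
Up to a constant, this is the integral over all oriented lines of the squared $H^b(\R)$ norm of $U$ along the line.

\begin{lem}\label{lem:lift}
Let $0<R'<R$, let $\theta\in C_c^\infty(-1,R)$ be equal to $1$ on $[0,R']$, and put
$$
(LU)(y,\Omega,l)=\theta(l)\,U(y+l\Omega,\Omega)/a(y,\Omega,l).
$$
Then $L:L^2(\R^3\times S^2)\to G$ is bounded. If $U$ vanishes on $(Z\times S^2)\setminus\A_{R'}$, then $\E_0LU=\int_{S^2}U\,d\Omega$ in $Z$. If $1/2<b\le1$ and $\|U\|_b<\infty$, then $LU=I^bL_bU$, where $L_b$ is linear and $\|L_bU\|_G\le C\|U\|_b$.
\end{lem}
\pf The first two assertions follow from the change of variables and (\ref{u0}). For the third, fix $(y,\Omega)$ and let $F(l)$ be given by the formula for $LU$, now for all $l\in\R$. It is supported in $[-1,R]$. Since $\theta/a$ is uniformly Lipschitz in $l$, the $H^b(\R)$ norm of $F$ is bounded by that of $U$ along the line, up to a constant.

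We have $(1-\partial_l)^{-b}h(l)=\int_0^\infty e^{-t}k_b(t)h(l+t)\,dt$. Hence $(1-\partial_l)^b=(1-\partial_l)^{b-1}(1-\partial_l)$ preserves the property of vanishing on $(R,\infty)$. So $g=e^{-l}(1-\partial_l)^b(e^lF)$ vanishes for $l>R$, satisfies $I^bg=F$ on $(0,R)$, and $\|g\|_{L^2(0,R)}\le C\|F\|_{H^b}$. We square and integrate over $\Gamma_\Lambda$. \epf

We treat both theorems together. In the situation of Theorem~\ref{main} we put $W=Z$, and we call $R>\rb$ the {\it ball condition} and $R>\rd$ the {\it disc condition}. In the situation of Theorem~\ref{window} these names refer to the geometric hypotheses in (2) and (4). The disc condition implies the ball condition, and the ball condition implies $W\subset Z_\Lambda$.

\begin{lem}\label{lem:cover}
Under the ball condition there are $R'<R$, finitely many $\chi_i\in C_c^\infty(\R^3)$ with $\sum_i\chi_i=1$ on $W$, and non-empty open sets $O_i\subset S^2$ such that $(Z\cap\operatorname{supp}\chi_i)\times O_i\subset\A_{R'}$. Under the disc condition, each $O_i$ can be chosen to meet every great circle.
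\end{lem}
\pf If $\bar W\subset Z$, let $\mathcal O=\A_R$. If $W=Z$, choose $R'<R$ larger than $\rb$, respectively $\rd$, and let $\mathcal O=\{(x,\Omega):x-R'\Omega\notin\bar Z\}$. In both cases $\mathcal O$ is open.

For $x\in\bar W$ the section $\mathcal O_x$ is non-empty, respectively meets every great circle. In the first case this holds because $(x-y)/|x-y|\in\mathcal O_x$ for all $y\in\Lambda\cap B(x,R)$. In the second case it holds because the convex set $\bar Z$ contains no sphere, respectively no circle, of radius $R'$.

The set of great circles is compact, so there is an open set $O$ with the same property and $\bar O\subset\mathcal O_x$. There is also an open ball $B$ around $x$ with $\bar B\times\bar O\subset\mathcal O$. We cover $\bar W$ by finitely many such balls $B_i$ and take a subordinate partition of unity. In the first case the compact sets $\bar B_i\times\bar O_i$ lie in $\A_{R'}$ for some $R'<R$. In the second case $\mathcal O\cap(Z\times S^2)\subset\A_{R'}$. \epf

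In the rest of this section the values of $\E$, $\E_0$ and $\E_1$ are restricted to $W$. We fix an extension operator $D\mapsto\tilde D$ that is bounded from $H^c(W)$ to $H^c(\R^3)$ for all $c\in[0,1]$.

\begin{prop}\label{prop:ball}
Assume the ball condition. Let $1/2<b\le1$, and assume (A3) if $b=1$. Then $H^b(W)\subset\E I^bG$.
\end{prop}
\pf For $D\in L^2(W)$ put
$$
U_D(x,\Omega)=\sum_i\chi_i(x)\tilde D(x)\frac{\one_{O_i}(\Omega)}{|O_i|},\qquad AD=\E LU_D .
$$
By Lemmas~\ref{lem:lift} and~\ref{lem:cover}, $AD=D+\E_1LU_D$. So $A-\mathrm{Id}$ is compact on $L^2(W)$, by Proposition~\ref{prop:uniq}. For $D\in H^b(W)$ we have $\|U_D\|_b\le C\|D\|_{H^b}$ and $LU_D=I^bL_bU_D$. So $A-\mathrm{Id}$ is also compact on $H^b(W)$, by Proposition~\ref{prop:reg}.

Thus $A$ is Fredholm of index zero on both spaces. Write $\perp$ for annihilators in the respective dual spaces. Since $H^b$ is dense in $L^2$,
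$$
\dim\ker A|_{H^b}\le\dim\ker A|_{L^2}=\dim(AL^2)^\perp\le\dim(AH^b)^\perp=\dim\ker A|_{H^b}.
$$
Equality holds throughout. Therefore every functional on $H^b(W)$ that annihilates $AH^b$ is given by a function in $L^2(W)$.

The space $Y=H^b(W)\cap\E I^bG$ contains $AH^b$, which is closed and of finite codimension. Hence $Y$ is closed in $H^b(W)$. It remains to show that a function $f\in L^2(W)$ orthogonal to $Y$ is zero.

Let $U\in C_c^\infty(\A_R)$ and $g(y,\Omega,l)=U(y+l\Omega,\Omega)/a(y,\Omega,l)$. Lemma~\ref{lem:lift}, with $R'$ depending on $U$, shows that $g\in I^bG$ and that $\E_0g=\int U\,d\Omega$ is smooth. By Proposition~\ref{prop:reg}, $\E_1g\in H^b(W)$. Thus $\E g\in Y$ and $\langle g,\E^*f\rangle=0$, where $f$ is extended by zero. Such $g$ are dense in $G$, so $\E^*f=0$. Proposition~\ref{prop:uniq} gives $f=0$. \epf

Under the disc condition we can do better, by producing each frequency $\xi$ with rays almost orthogonal to it.

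\begin{prop}\label{prop:disc}
Assume the disc condition. Then $\E I^\beta G=H^{1/2}(W)$.
\end{prop}
\pf Let $O_i(\xi)=\{\Omega\in O_i:|\Omega\cdot\xi|\le1\}$. By compactness there is $\delta>0$ such that every great circle passes through the centre of a cap of radius $\delta$ contained in $O_i$. Hence $|O_i(\xi)|^{-1}\le C(1+|\xi|)$. For $D\in H^{1/2}(W)$ we define
$$
\hat U_i(\xi,\Omega)=\widehat{\tilde D}(\xi)\,\frac{\one_{O_i(\xi)}(\Omega)}{|O_i(\xi)|},\qquad U=\sum_i\chi_iU_i .
$$
These functions are real, since $O_i(-\xi)=O_i(\xi)$. We have $\int U\,d\Omega=D$ in $W$ and
$$
\|\Omega\cdot\nabla_xU_i\|_{L^2}\le\|U_i\|_{L^2}\le C\|D\|_{H^{1/2}} .
$$
So $\|U\|_\beta\le\|U\|_1\le C\|D\|_{H^{1/2}}$. By Lemma~\ref{lem:lift} and Proposition~\ref{prop:reg}, the map
$$
D\mapsto\E I^\beta L_\beta U=D+\E_1I^\beta L_\beta U
$$
is a compact perturbation of the identity of $H^{1/2}(W)$. Its range is closed, has finite codimension and lies in the subspace $\E I^\beta G$ of $H^{1/2}(W)$. So this subspace is closed.

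To see that it is dense, choose $b\in(1/2,\beta)$. Then $b<1$, and Proposition~\ref{prop:ball} applies without (A3). It shows that the bounded operator $\E I^b:G\to H^{1/2}(W)$ has dense range. Since $I^{\beta-b}$ has dense range in $G$, the range of $\E I^\beta=\E I^bI^{\beta-b}$ is dense as well. \epf

\begin{prop}\label{prop:nec}
\begin{enumerate}
\item[(1)] If a closed disc of radius $R$ centred in $W$ misses $\bar\Lambda$, then $H^c(W)\not\subset\E I^\beta G$ for all $c<\beta$.
\item[(2)] If for every $\delta\in(0,R)$ some closed disc of radius $R-\delta$ centred in $W$ misses $\bar\Lambda$, then $H^{1/2}(W)\not\subset\E I^\beta G$.
\end{enumerate}
\end{prop}
\pf It suffices to consider $1/2\le c<\beta$. Suppose that $H^c(W)\subset\E I^\beta G$. By the closed graph theorem, the preimage of least norm defines a bounded right inverse $H^c(W)\to G$. Hence, for complex $f\in C_c^\infty(W)$,
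$$
\|f\|_{L^2}^2\le C\|f\|_{H^c}\|(\E I^\beta)^*f\| .
$$
Let $x_0$ be the centre of the disc and $e$ its unit normal. We insert $f_N=\phi\,\exp(iNe\cdot x)$, where $\phi(x)=\phi_0((x-x_0)/h)$, the function $\phi_0\in C_c^\infty(B(0,1))\setminus\{0\}$ is fixed, and $h\le1$ is small. As $N\to\infty$, the functions $N^cf_N$ are bounded in $H^{-c}(\R^3)$ and tend to zero weakly. By Proposition~\ref{prop:reg}, $N^c(\E_1I^\beta)^*f_N\to0$ in norm. It follows that
\begin{equation}\label{obs}
h^3\le C_*\liminf_{N\to\infty}N^{2c}\|(\E_0I^\beta)^*f_N\|^2,
\end{equation}
with $C_*$ independent of $x_0$, $e$ and $h$. By (\ref{adj}),
\begin{equation}\label{ball}
(\E_0I^\beta)^*f(y,\Omega,t)=\int_0^tk_\beta(t-l)\,a(y,\Omega,l)f(y+l\Omega)\,dl,\qquad 0<t<R .
\end{equation}

The function $l\mapsto a(y,\Omega,l)\phi(y+l\Omega)$ has $L^1$ norm at most $Ch$ and total variation at most $C$. So its Fourier transform is bounded by $C\min(h,|\tau|^{-1})$. For fixed $\Omega$, the lines that meet $\operatorname{supp}\phi$ have cross-sectional area at most $\pi h^2$.

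Let $\Theta\subset S^2$ and $\delta'\in[0,R]$ be such that rays from $\Gamma_\Lambda$ with direction in $\Theta$ meet $\operatorname{supp}\phi$ only for $l\ge R-\delta'$. For these directions we may replace $k_\beta$ in (\ref{ball}) by $k=k_\beta\one_{(0,\delta')}$. By Plancherel's theorem in $t$, their contribution to $\|(\E_0I^\beta)^*f_N\|^2$ is at most
\begin{equation}\label{contr}
Ch^2\int_\R\int_\Theta|\hat k(\tau+Ne\cdot\Omega)|^2\min(h,|\tau|^{-1})^2\,d\Omega\,d\tau .
\end{equation}

Put $\delta=0$ in case (1). The disc has positive distance from $\Lambda$. Hence, for small $h$ and $\vartheta>0$, we may take $\Theta=\{|e\cdot\Omega|<\vartheta\}$ and $\delta'=\delta$. Since
$$
\int_{S^2}|\hat k(\tau+Ne\cdot\Omega)|^2d\Omega\le CN^{-1}\|k\|^2_{L^2}\le CN^{-1}\delta^{2\beta-1},
$$
these directions contribute at most $Ch^3\delta^{2\beta-1}/N$, with $C$ independent of $\delta$, $h$ and the disc.

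For $\Theta=\{|e\cdot\Omega|\ge\vartheta\}$ we take $\delta'=R$. In (\ref{contr}) we use (\ref{khat}) for $|\tau|\le\vartheta N/2$, and $\hat k\in L^2$ for the other $\tau$. For fixed $h$ and $\vartheta$ this gives $O(N^{-2\beta})$, which does not affect (\ref{obs}).

In case (1) the right-hand side of (\ref{obs}) is therefore zero, a contradiction. In case (2), where $c=1/2$, we obtain $1\le CC_*\delta^{2\beta-1}$, which is false for small $\delta$. \epf

\noindent{\bf Proof of Theorems~\ref{main} and~\ref{window}.}
By Lemma~\ref{lem:abel}, $\D=\E I^\beta G$, and this space lies in $H^{1/2}(Z)$ by Proposition~\ref{prop:reg}. As $I^\beta$ has dense range, the orthogonal complement of $\D$ in $L^2(Z)$ is $\ker\E^*$. So Proposition~\ref{prop:uniq} gives Theorem~\ref{window}(1).

For $\Lambda=\partial Z$, the set $Z\setminus Z_\Lambda$ consists of the centres of the balls of radius $R$ in $\bar Z$. It is convex, and it has interior points exactly when $R<\rb$. So it is a null set exactly when $R\ge\rb$. This is Theorem~\ref{main}(1).

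Part (2) of both theorems is Proposition~\ref{prop:ball} with $b=\beta$. The sufficiency in part (4) is Proposition~\ref{prop:disc}, and Theorem~\ref{window}(3) is Proposition~\ref{prop:nec}(1). Finally, contracting a largest disc towards a point of $Z$ shows that the open set $Z$ contains closed discs of every radius less than $\rd$. So Proposition~\ref{prop:nec}(1) gives Theorem~\ref{main}(3), and Proposition~\ref{prop:nec}(2) gives $\D\ne H^{1/2}(Z)$ for $R\le\rd$. \epf

\section{Consequences for treatment planning}

\noindent{\bf Proof of Corollary~\ref{cor:pos}.}
By Theorem~\ref{main}(2) and the closed graph theorem, there is a bounded linear map $P:H^1(Z)\to\Q$ with $D(Pd)=d$. The embedding $H^3(Z)\to H^1(Z)$ is Hilbert--Schmidt. Indeed, it factors through the same embedding on a three-dimensional torus, and $\sum_{m\in\mathbb Z^3}(1+|m|^2)^{-2}<\infty$. So, for an orthonormal basis $(d_j)$ of $H^3(Z)$, the function $q_0=(\sum_j|Pd_j|^2)^{1/2}$ belongs to $\Q$. By the Cauchy--Schwarz inequality, $|Pd|\le\|d\|_{H^3}\,q_0$ almost everywhere. The beam $q_0+Pd$ has the required properties. \epf

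\noindent{\bf Proof of Corollary~\ref{cor:cost}.}
By Lemma~\ref{lem:abel}, $V(\alpha)$ is comparable to the minimum over $G$ of
\begin{equation}\label{tik}
\|\E I^\beta g-\bar D\|_{L^2(Z)}^2+\alpha\|g\|^2 .
\end{equation}
For small $z\in\R^3$ we have $\|\bar D(\cdot+z)-\bar D\|_{L^2}^2\asymp|z|$. Recall also that, for $0<c<1$, the squared $H^c(\R^3)$ seminorm of $F$ is a multiple of $\int\|F(\cdot+z)-F\|_{L^2}^2|z|^{-3-2c}dz$.

{\it Upper bounds.} Let $D_h$ be a mollification of $\bar D$ at scale $h$. Then $\|D_h-\bar D\|^2_{L^2}\le Ch$ and $\|\nabla D_h\|^2_{L^2}\le C/h$. Moreover $\|D_h(\cdot+z)-D_h\|_{L^2}^2\le C\min(|z|^2/h,|z|,1)$. This gives
$$
\|D_h\|^2_{H^{1/2}}\le C\log(1/h),\qquad \|D_h\|^2_{H^\beta}\le Ch^{1-2\beta}.
$$
We produce $D_h$ exactly, using the bounded right inverses provided by Theorem~\ref{main}(4) and (2). The choices $h=\alpha$ and $h=\alpha^{p/2}$ give the two upper bounds.

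{\it Lower bound in (1).} Let $g$ minimize (\ref{tik}). Put $F=\zeta\,\E I^\beta g$, where $\zeta\in C_c^\infty(Z)$ takes values in $[0,1]$ and equals $1$ on $Z_T$. By the upper bound, $\|F-\bar D\|_{L^2}^2\le\sqrt\alpha$ for small $\alpha$. Hence $\|F(\cdot+z)-F\|_{L^2}^2\ge|z|/C$ for $C\sqrt\alpha\le|z|\le1/C$. With Proposition~\ref{prop:reg} we obtain $\log(1/\alpha)\le C\|F\|^2_{H^{1/2}}\le C\|g\|^2$.

{\it Lower bound in (2).} Let $x_0$ be the point of tangency and $e$ the normal of the disc. Let $\varrho$ be the signed distance to $\partial Z_T$, positive inside. Put $f=\phi\,\Psi'(N\varrho)$, where $\Psi\in C_c^\infty(\R)$, $\Psi(0)=1$, and $\phi\ge0$ is a cutoff with $\phi(x_0)>0$, supported in a small ball $B$ around $x_0$. For large $N$ the coarea formula gives
$$
|\langle f,\bar D\rangle|\ge(CN)^{-1},\qquad \|f\|_{L^2}\le CN^{-1/2}.
$$
As in the proof of Proposition~\ref{prop:nec}, rays that reach $B$ with $l<R$ satisfy $|e\cdot\Omega|\ge\vartheta>0$. After shrinking $B$, we have $|\Omega\cdot\nabla\varrho|\ge\vartheta/2$ in $B$ whenever $|e\cdot\Omega|\ge\vartheta$. For such $\Omega$,
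$$
f=\frac{\phi}{N\,\Omega\cdot\nabla\varrho}\;\Omega\cdot\nabla\big(\Psi(N\varrho)\big).
$$
Thus $l\mapsto a(y,\Omega,l)f(y+l\Omega)$ has norm $O(N^{-1/2})$ in $L^2(\R)$ and $O(N^{-3/2})$ in $H^{-1}(\R)$. By interpolation its norm in $H^{-\beta}(\R)$ is $O(N^{-1/2-\beta})$, uniformly over these rays. The same computation with $\Omega=e$ gives $\|f\|_{H^{-\beta}(\R^3)}\le CN^{-1/2-\beta}$.

We apply (\ref{khat}) and (\ref{ball}) to the uncollided part, and Proposition~\ref{prop:reg} with $b=c=\beta$ to the scattered part. This gives $\|(\E I^\beta)^*f\|\le CN^{-1/2-\beta}$. For every $g\in G$ we conclude that
$$
N^{-1}\le C|\langle f,\bar D\rangle|\le CN^{-1/2}\big(\|\E I^\beta g-\bar D\|_{L^2}+N^{-\beta}\|g\|\big).
$$
With $N=\alpha^{-p/2}$ we have $N^{-2\beta}=\alpha$, so (\ref{tik}) is at least $\alpha^{p/2}/C$. \epf

\section{Remarks and further discussion}

\begin{itemize}
\item The two exponents correspond to two ways of forming a dose gradient. Along a ray, a gradient has to be formed by modulating the energy, which costs $1/p$ derivatives. Across rays it is formed by modulating the intensity, which costs half a derivative. The disc condition says that the second way is available at every point and for every orientation of the gradient.

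\item Theorem~\ref{window}(1) and Theorem~\ref{main}(1) hold for every positive continuous stopping power, which is the assumption of \cite{FHS}. Indeed, Proposition~\ref{prop:uniq} involves $S$ only through $R$, and $\C_s$ has dense range by Titchmarsh's convolution theorem.

\item Read as an inverse problem, Proposition~\ref{prop:uniq} concerns an isotropic initial state of the time-dependent transport equation with bounded coefficients. The outflow through an open patch during the time $R$ determines this state up to distance $R$ from the patch, and no further.

\item Some borderline cases are left undecided: Theorem~\ref{main}(2) for $R=\rb$, or for $p=1$ without (A3), and Theorem~\ref{main}(3) for $R=\rd$ and $c>1/2$. The value $p=2$, which is the leading low-energy behaviour of the Bethe formula up to a logarithm, is excluded because $k_{1/2}\notin L^2(0,R)$.

\item We have not described the whole cone of doses of non-negative beams. Our theorems concern its linear span, and Corollary~\ref{cor:pos} places a translate of an $H^3$ ball inside it. Energy-dependent cross sections and space-dependent stopping powers are not covered either. The former destroy the identity (\ref{shift}). For the latter, a scattered particle may lose less energy than one travelling straight, so the ordering behind Lemma~\ref{lem:kernel} is lost.
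\end{itemize}

\end{document}
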